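# Learning *k*-term DNF Formulas without the Membership Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldman and Mathias proved that, for constant $k$, a $k$-term DNF formula equivalent to an unknown $k$-term DNF target can be found in polynomial time, with high probability, from incomplete membership queries and equivalence queries on DNF formulas. We give a short, self-contained proof of a stronger statement. Our algorithm is deterministic, always succeeds, makes no membership queries, and has smaller time and query bounds. Its correctness rests on two elementary lemmas.

## 1 Introduction

Many exact learning algorithms rely on membership queries, so it is natural to ask which of them survive when some answers are unavailable. In the model of Angluin and Slonim [AS91], the membership oracle permanently withholds the label of each instance with probability $p<1$. They showed that monotone DNF formulas remain learnable. Goldman and Mathias [GM92] obtained the first result for a non-monotone class, the $k$-term DNF formulas, and Chen [Che94] later treated a subclass of DNF with a non-constant number of terms.

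The theorem of Goldman and Mathias [GM92, Theorems 3 and 4] is as follows. Let $k$ and $p$ be constant. Given incomplete membership queries and equivalence queries on general DNF formulas, a learner can, with probability at least $1-\delta$, output a $k$-term DNF formula equivalent to the target. It uses

- $O(n^{k^2+2d+2}\log^3(1/\delta))$ equivalence queries,
- $O(n^{k^2+d+1}\log(1/\delta))$ incomplete membership queries, and
- $O(n^{k^2+4d+4}\log^6(1/\delta))$ time,

where $n$ is the number of variables and $d\ge 0$ depends on $p$. Their proof enumerates discriminants, searches the Boolean lattice in both directions, argues that these searches reach unqueried instances, and applies tail bounds.

We reach the same conclusion with certainty, using $O(n^k+n^{k^2-k})$ equivalence queries on DNF formulas and no other oracle. The algorithm first finds some DNF formula equivalent to the target, by deleting one node of a fixed tree for each counterexample. From that formula it reads off a short list of candidate terms, and it tries them $k$ at a time.

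Both steps have antecedents. Valiant's elimination algorithm [Val84, Ang88] learns $k$-term DNF from equivalence queries, but its hypotheses are $k$-CNF formulas, which are not permitted here. Blum and Singh [BS90] learn the class with DNF hypotheses in the PAC model. The closest work to our first step is the equivalence query algorithm of Hellerstein, Kletenik, Sellie and Servedio [HKSS12], which also uses DNF hypotheses. Following on-line methods for decision lists [HSW90], it keeps levels of short conjunctions, called seeds, each paired with a term. Its analysis needs an existence lemma for seeds and a sequence of partial functions derived from the target. Like these elimination algorithms, ours is analyzed by showing that certain objects are never deleted. The tree makes these objects explicit: they are the sequences formed by taking one literal from each target term in turn.

In the second step we isolate one term by falsifying a literal of every other term. This idea underlies Angluin's discriminants [Ang87] and the algorithm of Blum and Rudich [BR92]; see also [ANPS25]. Testing all $k$-subsets of a list of terms is a suggestion of Blum, reported in [GM92].

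One could also obtain a polynomial-time algorithm by composition: learn the target with DNF equivalence queries, then use the result to answer the membership queries of Angluin's algorithm. We have not seen this remarked in print. A complete proof along that route includes the analyses of both algorithms. Here each is replaced by one short lemma, and no result from the literature is used.

## 2 Definitions

Fix $k\ge 1$; constants in $O(\cdot)$ may depend on $k$. An *instance* is an assignment $v\in\{0,1\}^n$, where $n\ge1$. The $2n$ *literals* are the variables and their negations, and $\bar\ell$ denotes the complement of the literal $\ell$.

A *term* is a set of literals, and an instance *satisfies* it if all of these literals are true in that instance. Thus the empty term is always satisfied, and a term is unsatisfiable exactly when it contains a complementary pair. A *DNF formula* is a disjunction of terms, the empty disjunction being false. Unsatisfiable terms can be dropped from any formula before it is queried or output.

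A *$k$-term DNF formula* has at most $k$ terms. Adding unsatisfiable terms if necessary, we write the target as
$$h_*=t_1+\cdots+t_k .$$
A DNF formula is *nonredundant* if each of its terms is satisfied by some instance that satisfies no other term. Any DNF formula can be made nonredundant, without changing its function, by discarding terms one at a time.

For a DNF formula $h$, the *equivalence query* Equiv($h$) returns "yes" if $h$ and $h_*$ agree on every instance. Otherwise it returns an arbitrary *counterexample* $v$ with $h(v)\ne h_*(v)$. The counterexample is *positive* if $h_*(v)=1$ and *negative* otherwise. Following [GM92], a learner achieves *representational exact identification* if it outputs a $k$-term DNF formula equivalent to $h_*$.

## 3 Recovering a Term

Suppose that we already hold a DNF formula $h$ equivalent to the target, possibly with many terms. We show how to list the terms of a small formula for the same function.

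For a set $g$ of literals, let $\mathit{forced}(g)$ be the set of literals that are true in every instance satisfying both $h$ and $g$. This set is easy to compute: $\ell\in\mathit{forced}(g)$ exactly when, for every term $t$ of $h$, the set $t\cup g\cup\{\bar\ell\}$ contains a complementary pair. The *candidates* of $h$ are the terms
$$\mathit{forced}(g)\setminus g', \qquad\text{where } |g|\le k-1 \text{ and } g'\subseteq g .$$
For example, if $h$ is equivalent to $x_1x_2+x_3$ and $g=\{\bar x_3\}$, then $\mathit{forced}(g)=\{x_1,x_2,\bar x_3\}$. Removing $\bar x_3$ leaves the term $x_1x_2$.

**Lemma 1** *If $h$ is equivalent to a nonredundant $k$-term DNF formula $f$, then every term of $f$ is a candidate of $h$.*

**Proof:** Let $t$ be a term of $f$, and let $v$ satisfy $t$ and no other term of $f$. From each other term choose a literal that is false in $v$, and let $g$ consist of the complements of the chosen literals. Then $|g|\le k-1$, and an instance satisfying $g$ can satisfy no term of $f$ other than $t$. So the instances satisfying both $h$ and $g$ are exactly those satisfying the term $t\cup g$.

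This term is satisfied by $v$, and a satisfiable term implies only its own literals. Hence $\mathit{forced}(g)=t\cup g$, and taking $g'=g\setminus t$ gives $t$. ■

## 4 Learning *k*-term DNF Formulas

It remains to find $h$. We maintain a set $S$ of sequences of literals. Initially $S$ contains every sequence of length at most $k$, with repetitions allowed and including the empty sequence $\lambda$. These are the nodes of a tree with root $\lambda$, in which the children of $s$ are its extensions $s\ell$ by one literal.

Each $s\in S$ of length less than $k$ contributes one term to the hypothesis, made up of the literals that lead to its surviving children:
$$T(s)=\{\ell : s\ell\in S\}.$$

On a negative counterexample we delete a node whose term it satisfies. On a positive counterexample we walk $k$ steps down from the root along false literals and delete the node reached. In both cases only that one node is deleted. For $k=1$ this is the usual elimination algorithm for a single term. Figure 1 gives the complete algorithm.

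```
PRUNE-TREE(k):
    S ← all sequences of at most k literals
    Repeat
        h ← the disjunction of T(s) over all s ∈ S with |s| < k
        If Equiv(h) = "yes" Then Return h
        Let v be the counterexample
        If h(v) = 1 Then
            choose s ∈ S with |s| < k such that v satisfies T(s)
        Else
            s ← λ
            Do k times: choose ℓ ∈ T(s) that is false in v, and set s ← sℓ
        S ← S \ {s}

IDENTIFY(k):
    h ← PRUNE-TREE(k)
    For each disjunction h' of at most k candidates of h
        If Equiv(h') = "yes" Then Return h'
```

Figure 1: PRUNE-TREE finds a DNF formula equivalent to the target, and IDENTIFY converts it to one with at most $k$ terms. All choices may be made arbitrarily.

## 5 Analysis

We prove the two procedures correct and then bound their cost.

### 5.1 Correctness of PRUNE-TREE

Call a sequence $\ell_1\cdots\ell_j$, with $0\le j\le k$, *safe* if $\ell_i\in t_i$ for every $i\le j$. In particular, $\lambda$ is safe.

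**Lemma 2** *Suppose that $S$ contains every safe sequence when* PRUNE-TREE *receives a counterexample $v$. Then the required choices exist, and the sequence selected for deletion belongs to $S$ and is not safe.*

**Proof:** Let $v$ be negative. Since $h(v)=1$, the procedure finds some $s\in S$ of length $j<k$ such that $v$ satisfies $T(s)$. If $s$ were safe, then for every $\ell\in t_{j+1}$ the sequence $s\ell$ would be safe and hence in $S$. This would give $t_{j+1}\subseteq T(s)$, so $v$ would satisfy $t_{j+1}$, contradicting $h_*(v)=0$.

Let $v$ be positive. Since $h(v)=0$, for every $s\in S$ of length less than $k$ the term $T(s)$ has a literal that is false in $v$. So the walk, which starts at $\lambda\in S$ and stays in $S$, completes its $k$ steps. It ends at a sequence $\ell_1\cdots\ell_k$ of literals that are all false in $v$. But $v$ satisfies some $t_i$, so $\ell_i\notin t_i$ and the sequence is not safe. ■

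**Theorem 1** PRUNE-TREE *returns a DNF formula equivalent to $h_*$ after at most $2(2n)^k$ equivalence queries.*

**Proof:** By Lemma 2 and induction, no safe sequence is ever deleted, and each counterexample removes one member of $S$. Initially $|S|=\sum_{j=0}^k(2n)^j<2(2n)^k$. Hence one of the first $2(2n)^k$ queries is answered "yes". ■

### 5.2 Correctness of IDENTIFY

**Theorem 2** *For every $k$-term DNF target and every choice of counterexamples,* IDENTIFY *achieves representational exact identification, using only equivalence queries on DNF formulas.*

**Proof:** By Theorem 1, $h$ is equivalent to $h_*$. Discard terms of $h_*$ to obtain an equivalent nonredundant formula $f$. By Lemma 1, $f$ is a disjunction of at most $k$ candidates of $h$, so the loop returns some formula. That formula has at most $k$ terms and was accepted by the equivalence oracle. ■

### 5.3 Time and Sample Complexity

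**Theorem 3** *For every $k$-term DNF target,* IDENTIFY *uses*

- $O(n^k+n^{k^2-k})$ *equivalence queries,*
- *no membership queries, and*
- $O(n^{2k}+n^{k^2-k+1})$ *time.*

**Proof:** PRUNE-TREE runs for $O(n^k)$ rounds. Each hypothesis has $O(n^{k-1})$ terms of at most $2n$ literals. With $S$ stored as a table, a round takes $O(n^k)$ time, for a total of $O(n^{2k})$.

There are $O(n^{k-1})$ sets $g$. Deciding whether one literal lies in $\mathit{forced}(g)$ takes one pass over $h$, which costs $O(n^k)$. So all the sets $\mathit{forced}(g)$ are computed in time $O(n^{2k})$.

Each $g$ yields at most $2^{k-1}$ candidates, so there are $O(n^{k-1})$ candidates. The final loop therefore makes $O(n^{k(k-1)})$ queries, each written down in time $O(n)$. ■

For every $k\ge1$ these bounds are at most $O(n^{k^2})$ queries and $O(n^{k^2+1})$ time, and they do not involve $p$ or $\delta$. Theorems 2 and 3 therefore imply the theorem of Goldman and Mathias, including all three of its resource bounds.

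## 6 Concluding Remarks

The variants discussed in [GM92] follow as well. Errors in the membership oracle, including persistent false negatives, have no effect because that oracle is never consulted. By Lemma 1, a nonredundant target is itself one of the disjunctions of candidates, so an oracle that recognizes formulas isomorphic to the target lets us recover its actual terms. If $k$ is unknown, run the algorithm for $k=1,2,\ldots$, abandoning a run when $\lambda$ is deleted or when no disjunction is accepted. Each run obeys the bounds of Theorem 3 for its own parameter, and the first successful run returns a formula with at most the true number of terms.

Goldman and Mathias infer from a result of Pitt and Valiant [PV88] that membership queries are necessary for their theorem unless $\mathrm{P}=\mathrm{NP}$. That inference does not apply when queries may be general DNF formulas. Pitt and Valiant show that, for $k\ge2$, it is NP-hard to find a $k$-term DNF formula consistent with a given sample. To use a learner for this task, one answers its equivalence queries with misclassified points of the sample until a hypothesis fits the whole sample. If every query has at most $k$ terms, this solves the problem. If the hypothesis that fits is larger, the sample no longer tells us how to answer, and the simulation cannot continue.

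The setting in which the hardness result does make membership queries necessary is the one where every equivalence query must be a $k$-term DNF formula. Neither [GM92] nor the present paper treats incomplete membership queries under that restriction.

## References

[ANPS25] J. Alman, S. Nadimpalli, S. Patel, and R. Servedio. Faster exact learning of $k$-term DNFs with membership and equivalence queries. In *Proceedings of the 66th Symposium on Foundations of Computer Science*, 2025. arXiv:2507.20336.

[Ang87] D. Angluin. Learning $k$-term DNF formulas using queries and counterexamples. Technical Report YALEU/DCS/RR-559, Yale University, 1987.

[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[AS91] D. Angluin and D. Slonim. Learning monotone DNF with an incomplete membership oracle. In *Proceedings of the Fourth Annual Workshop on Computational Learning Theory*, pages 139–146, 1991.

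[BR92] A. Blum and S. Rudich. Fast learning of $k$-term DNF formulas with queries. In *Proceedings of the 24th Annual ACM Symposium on Theory of Computing*, pages 382–389, 1992.

[BS90] A. Blum and M. Singh. Learning functions of $k$ terms. In *Proceedings of the Third Annual Workshop on Computational Learning Theory*, pages 144–153, 1990.

[Che94] Z. Chen. A note on learning DNF formulas using equivalence and incomplete membership queries. In *Algorithmic Learning Theory*, 1994.

[GM92] S. Goldman and H. D. Mathias. Learning $k$-term DNF formulas with an incomplete membership oracle. Technical Report WUCS-92-26, Washington University, 1992. Earlier version in *Proceedings of the Fifth Annual Workshop on Computational Learning Theory*, 1992.

[HKSS12] L. Hellerstein, D. Kletenik, L. Sellie, and R. Servedio. Tight bounds on proper equivalence query learning of DNF. In *Proceedings of the 25th Annual Conference on Learning Theory*, PMLR 23:31.1–31.18, 2012. arXiv:1111.1124.

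[HSW90] D. Helmbold, R. Sloan, and M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.

[PV88] L. Pitt and L. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35(4):965–984, 1988.

[Val84] L. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
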